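# An Accelerated Spectral Conjugate Gradient Like Method Using Only Gradient Directions

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a spectral conjugate gradient like method for minimizing a convex function over a compact convex set with a known diameter bound. Each iteration observes one unit vector, the direction of a gradient. The method uses no function values, gradient norms or smoothness constants. Its last iterate has error $O(k^{-2})$ when the gradient is Lipschitz, and $O(k^{-(1+3\nu)/2})$ when it is $\nu$-Hölder. In high dimension these orders are optimal even for deterministic methods that see full gradients and values. For Lipschitz gradients we give two variants. The first reduces the projected gradient residual at the rate $O(k^{-2})$, given a bound on the distance to a solution. The second adapts to unknown growth around a unique minimizer, and has the accelerated linear rate under quadratic growth. All bounds count evaluations of directions, not projections. The results are applied to the $\ell_1$-regularization problem.

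**MSC:** 65K05; 90C25; 90C52; 90C60

**Keywords:** normalized gradient; acceleration; conjugate gradient method; projection method; compressive sensing

## 1. Introduction

A sparse signal is often reconstructed from measurements $b\in\mathbb R^m$ by solving

$$\min_x\Big\{\tfrac12\|Ax-b\|^2+\mu\|x\|_1\Big\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $\mu>0$. Splitting $x$ into positive and negative parts [1] turns (1.1) into a smooth problem of the form

$$\min_{x\in\Omega}f(x),\tag{1.2}$$

with $f$ convex and $\Omega$ closed and convex. For any $\alpha>0$, the solutions of (1.2) are the solutions of

$$F_\alpha(x):=\alpha^{-1}\big(x-P_\Omega[x-\alpha\nabla f(x)]\big)=0,\qquad x\in\Omega,\tag{1.3}$$

where $P_\Omega$ is the projection onto $\Omega$.

Following Xiao et al. [2], Ibrahim et al. [3] treat this equation by the hyperplane projection technique of [4]. Their method, SCPM, combines a spectral coefficient with the normalized conjugate parameter of Kamandi and Amini [5]. Because of this normalization, the orientation of its search direction depends on the residuals only through their unit vectors. Both [3] and [5] aim at a cheap method that is faster than existing ones, but neither gives a rate. Speed cannot be taken for granted, since classical nonlinear conjugate gradient methods need not improve on steepest descent [6]. This leads to the question studied here: *are unit vectors enough for acceleration?*

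They are known to be enough for convergence. The normalized subgradient method [7] has error $O(k^{-(1+\nu)/2})$ on unconstrained problems with a $\nu$-Hölder gradient, without knowing $\nu$; see [8–10]. For a Lipschitz gradient this is $O(1/k)$. The optimal order $O(k^{-(1+3\nu)/2})$ is attained by the universal methods of [11–13], which use function values or the lengths of gradients. Acceleration from comparisons of function values, a different oracle, is studied in [14]. To our knowledge, the optimal order has not been obtained from gradient directions alone.

We prove three results in this model.

1. On a compact convex set with a known diameter bound, one algorithm attains the optimal order for all $\nu\in[0,1]$, at every iterate and with no logarithmic loss (Theorem 3.3).
2. If the gradient is Lipschitz and a bound on the distance to a solution is known, $T$ directions give $\|F_\alpha\|=O(T^{-2})$ in (1.3) (Theorem 4.3).
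3. Suppose that the set is compact with a known diameter bound, the gradient is $L$-Lipschitz, and $f(x)-f(x^*)\ge\gamma\|x-x^*\|^q$ with $q\ge2$. Then the accelerated complexity for this class is attained without knowing $L$, $\gamma$ or $q$ (Theorem 5.3).

The main idea is to choose the spectral coefficient from a descent condition that is invariant under scaling. The analysis then uses a multiplicative potential, in which the unknown length of the gradient cancels.

Section 2 derives the algorithm, and Section 3 proves its rate. Sections 4 and 5 treat the residual and growth conditions. Section 6 returns to (1.1), and Section 7 concludes.

## 2. Preliminaries and Algorithm

The norm is Euclidean, and $B(y,r)$ is the closed ball with center $y$ and radius $r$. For a nonempty closed convex set $Q$, the projection $P_Q$ is nonexpansive. If $p=P_Q[z-h]$, then for all $v\in Q$,

$$h^T(p-v)\le(p-z)^T(v-p)=\tfrac12\big(\|z-v\|^2-\|p-v\|^2-\|p-z\|^2\big).\tag{2.1}$$

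Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and $g(x)$ is a fixed choice of subgradient at $x$. Our only access to $f$ is the evaluation of

$$u(x)=\begin{cases}g(x)/\|g(x)\|,&g(x)\ne0,\\0,&g(x)=0.\end{cases}\tag{2.2}$$

For a residual $F_k$, the direction of [3] is

$$d_k=-N_kF_k+\beta_kd_{k-1},\qquad\beta_k=\tau\|F_k\|/\|d_{k-1}\|,$$

where the spectral coefficient $N_k$ enforces $F_k^Td_k=-c\|F_k\|^2$. We keep the idea of determining $N_k$ by a descent condition, but use a condition with no gradient norm in it. Let $D$ be a length and put $\theta_k=4/(k+4)$. Away from the boundary of the feasible set, we take

$$d_k=-N_ku_k+(1-\theta_{k-1})d_{k-1},\qquad N_ku_k^Td_k=-\theta_kD^2,\tag{2.3}$$

where $u_k$ is the direction (2.2) at a trial point. This is a quadratic equation for $N_k>0$. The algorithm below adds a projection and allows the equation to be solved inexactly.

**Algorithm 2.1.**

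**Input.** A compact convex set $Q$, a positive number $D\ge\operatorname{diam}Q$, and $x_0\in Q$.

**Step 0.** Choose $x_1=z_1\in\arg\min_{v\in Q}u(x_0)^Tv$. Set $k=1$.

**Step 1.** Set $w_k=x_k+\theta_k(z_k-x_k)$ and evaluate $u_k=u(w_k)$.

**Step 2.** If $P_Q[x_k-u_k]=x_k$, set $z_{k+1}=x_k$. Otherwise, find $N_k>0$ such that $z_{k+1}=P_Q[z_k-N_ku_k]$ satisfies

$$\tfrac12\theta_kD^2\le N_ku_k^T(x_k-z_{k+1})\le\tfrac32\theta_kD^2.\tag{2.4}$$

**Step 3.** Set $d_k=z_{k+1}-x_k$ and $x_{k+1}=x_k+\theta_kd_k$. Increase $k$ by one and go to Step 1.

The points $x_k,z_k,w_k$ lie in $Q$, and $x_k$ costs exactly $k$ evaluations of $u$. Since $z_k-x_k=(1-\theta_{k-1})d_{k-1}$ for $k\geq2$, the direction has the form (2.3) when the projection is inactive.

The arrangement of three sequences is the usual one for accelerated methods [7, 15]. Lan [11] determines the step for $z_k$ by a level constraint, which requires function values. Nesterov [16] normalizes nonaccelerated projected steps through a different scalar equation. The new ingredient here is (2.4).

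**Lemma 2.2.** *Step 2 is well defined and needs finitely many projections. Moreover, $u_k^Td_k<0$ unless $x_k$ minimizes $u_k^Tv$ over $v\in Q$, in which case $d_k=0$.*

*Proof.* The equality $P_Q[x_k-u_k]=x_k$ holds exactly when $x_k$ minimizes $u_k^Tv$ over $Q$. If it fails, choose $v\in Q$ with $u_k^T(x_k-v)>0$ and put

$$\psi(t)=t\,u_k^T\big(x_k-P_Q[z_k-tu_k]\big).$$

This function is continuous and $\psi(0)=0$. By (2.1), $\psi(t)\ge t\,u_k^T(x_k-v)-D^2/2$. Doubling $t$ therefore brackets a solution of $\psi(t)=\theta_kD^2$. By continuity, bisection then reaches (2.4) in finitely many steps. Finally, (2.4) gives $u_k^Td_k<0$. □

**Remark 2.3.** The iterates do not change if every gradient is multiplied by an arbitrary positive number. In particular, they are the same for $f$ and for $h\circ f$ whenever $h$ is differentiable with $h'>0$. All bounds below thus hold for $f$ when the method is run on $h\circ f$, although $h$ is unknown and $h\circ f$ may be nonconvex.

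**Remark 2.4.** Some information about length is necessary. Start a deterministic method that sees only (2.2) at $0\in\mathbb R$, and let $f(x)=\frac12(x-R)^2$. For fixed $k$ and all large $R$, its first $k$ answers equal $-1$. Its error is then $(\frac12+o(1))R^2$ as $R\to\infty$. Hence no bound $CR^2/k^2$ can hold for all $k$ and $R$.

## 3. Global Convergence

Let $x^*$ minimize $f$ over $Q$, and write $\Delta_k=f(x_k)-f(x^*)$.

**Assumption 3.1.** There is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, with $\omega(t)/t^2$ nonincreasing on $(0,\infty)$, such that

$$f(x)\le f(w)+g(w)^T(x-w)+\omega(\|x-w\|),\qquad\forall x,w\in Q.\tag{3.1}$$

If $\|g(x)-g(w)\|\le L_\nu\|x-w\|^\nu$ on $Q$ with $\nu\in[0,1]$, we may take $\omega(t)=L_\nu t^{1+\nu}/(1+\nu)$. The case $\nu=0$ includes nonsmooth functions. The algorithm does not know $\omega$.

Define

$$\rho_k=\frac{\|z_k-x^*\|^2}{2D^2},\qquad s_k=\frac{\|z_{k+1}-z_k\|^2}{2D^2},\qquad V_k=e^{\rho_k}\Delta_k.$$

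Both $\rho_k$ and $s_k$ belong to $[0,\frac12]$.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds. Then, for every $k\ge1$,*

$$V_{k+1}\le e^{-0.9\theta_k-s_k}V_k+\sqrt e\,\omega\big(\theta_kD\sqrt{2s_k}\big).\tag{3.2}$$

*Proof.* Write $\theta=\theta_k$, $s=s_k$, $g=g(w_k)$ and $\delta=\omega(\theta D\sqrt{2s})$. Put

$$\ell(v)=f(w_k)+g^T(v-w_k),\qquad a=g^T(x_k-x^*),\qquad p=-g^Td_k\ge0.$$

Since $x_{k+1}-w_k=\theta(z_{k+1}-z_k)$, inequality (3.1) gives

$$f(x_{k+1})\le\ell(x_{k+1})+\delta=\ell(x_k)-\theta p+\delta.$$

By convexity, $\ell(x_k)\le f(x_k)$ and $\ell(x_k)=\ell(x^*)+a\le f(x^*)+a$. Therefore

$$\Delta_{k+1}\le\min\{\Delta_k,a\}-\theta p+\delta.\tag{3.3}$$

If $a\le0$, then $\Delta_{k+1}\le\delta$, and (3.2) follows from $e^{\rho_{k+1}}\le\sqrt e$.

Suppose that $a>0$. Then $x_k$ does not minimize $u_k^Tv$ over $Q$, so (2.4) holds and $p>0$. From (3.3),

$$\Delta_{k+1}\le\min\{\Delta_k,a\}\Big(1-\frac{\theta p}{a}\Big)+\delta\le e^{-\theta p/a}\Delta_k+\delta.\tag{3.4}$$

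The ratio $p/a$ does not depend on the length of $g$, and it also controls the change in $\rho_k$. Indeed, by (2.4) there is $\kappa\in[\frac12,\frac32]$ such that $N_ku_k=(\kappa\theta D^2/p)\,g$. Since $g^T(z_{k+1}-x^*)=a-p$, inequality (2.1) with $v=x^*$ gives

$$\kappa\theta\Big(\frac ap-1\Big)\le\rho_k-\rho_{k+1}-s.\tag{3.5}$$

We have $p/a+\kappa a/p\ge2\sqrt\kappa$ and $2\sqrt\kappa-\kappa=1-(1-\sqrt\kappa)^2\ge0.9$. Consequently,

$$\frac{\theta p}{a}\ge0.9\theta-\kappa\theta\Big(\frac ap-1\Big)\ge0.9\theta+s+\rho_{k+1}-\rho_k.$$

Substituting this into (3.4) and multiplying by $e^{\rho_{k+1}}$ proves (3.2). □

**Theorem 3.3.** *Suppose that Assumption 3.1 holds, and let $\{x_k\}$ be generated by Algorithm 2.1. Then, for every $k\ge1$,*

$$f(x_k)-\min_Qf\le\frac{5(k+3)}2\;\omega\Big(\frac{8D}{(k+3)^{3/2}}\Big).\tag{3.6}$$

*In particular, for every $\nu\in[0,1]$ such that $g$ is $\nu$-Hölder on $Q$ with constant $L_\nu$,*

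$$f(x_k)-\min_Qf\le\frac{80\,L_\nu D^{1+\nu}}{(k+3)^{(1+3\nu)/2}}.\tag{3.7}$$

*Proof.* Put $E_k=\omega(D\theta_k^{3/2})/\theta_k$. We show by induction that $V_k\le10E_{k-1}$.

By (3.1), Step 0 and convexity,

$$f(x_1)\le f(x_0)+g(x_0)^T(x^*-x_0)+\omega(D)\le f(x^*)+\omega(D).$$

Since $\theta_0=1$, this gives $V_1\le\sqrt e\,E_0$.

Now let $k\ge1$ and assume that $V_k\le10E_{k-1}$. Since $\omega(t)/t^2$ is nonincreasing,

$$E_{k-1}\le\Big(\frac{\theta_{k-1}}{\theta_k}\Big)^2E_k\le e^{2/(k+3)}E_k\le e^{5\theta_k/8}E_k.$$

Put $\xi=s_k+\theta_k/4$, so that $0\le\xi\le0.7$. The two monotonicity properties of $\omega$ give $\omega(t)\le\omega(t_0)\max\{1,t^2/t_0^2\}$ for $t\ge0$ and $t_0>0$. Taking $t_0=D\theta_k^{3/2}$, we obtain

$$\omega\big(\theta_kD\sqrt{2s_k}\big)\le E_k\max\{\theta_k,2s_k\}\le4\xi E_k.$$

As $0.9-\frac58\ge\frac14$, Lemma 3.2 yields

$$V_{k+1}\le\big(10e^{-\xi}+4\sqrt e\,\xi\big)E_k\le10E_k.$$

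The last step uses $4\sqrt e<7$ and $e^{-\xi}\le1-0.7\xi$ on $[0,0.7]$. The latter follows from convexity and $e^{-0.7}<0.51$.

Thus $\Delta_k\le V_k\le10E_{k-1}$, which is (3.6). Inequality (3.7) follows because $8^{1+\nu}/(1+\nu)\le32$ on $[0,1]$. □

**Remark 3.4.** On a ball of sufficiently large dimension, every deterministic method using $k$ values and gradients has worst-case error at least a constant times $L_\nu D^{1+\nu}k^{-(1+3\nu)/2}$ [17, 18]. By (3.7), discarding all function values and all gradient norms changes this minimax error by at most a constant factor.

For later use, let $Q\subseteq B(y,r)$ be closed and convex with $y\in Q$. Denote by $\mathcal A(Q,y,r,T)$ the iterate $x_T$ of Algorithm 2.1 with $x_0=y$ and $D=2r$. If $\nabla f$ is $L$-Lipschitz on $Q$, then

$$f\big(\mathcal A(Q,y,r,T)\big)-\min_Qf\le320Lr^2/T^2.\tag{3.8}$$

## 4. Convergence of the Residual

We now solve (1.3), where $\Omega$ may be unbounded. With full gradients, small residuals can be obtained by accumulating quadratic regularization terms [19, 20]. This cannot be done directly from (2.2), because the direction of $\nabla f$ does not determine the direction of a regularized gradient. We accumulate constraints instead.

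**Algorithm 4.1.**

**Input.** A point $y_0\in\Omega$, a radius $R>0$ and an integer $J\ge1$. Put $r_j=16^{-j}R$ and $\Omega_0=\Omega$.

**Step 0.** Set $y_1=\mathcal A(\Omega\cap B(y_0,R),y_0,R,2^J)$.

**Step 1.** For $j=1,\dots,J-1$, set

$$\Omega_j=\Omega_{j-1}\cap B(y_j,r_j),\qquad y_{j+1}=\mathcal A(\Omega_j,y_j,r_j,2^{J-j}).$$

**Step 2.** Return $y_J$.

For a convex set $C$ and $x\in C$, let $S(x,C)$ be the least $S\ge0$ such that $\nabla f(x)^T(x-v)\le S\|x-v\|$ for all $v\in C$. The next lemma bounds the effect of removing one ball constraint.

**Lemma 4.2.** *Let $C$ be convex, $y\in C$, $r>0$ and $C'=C\cap B(y,r)$. Suppose that $f$ is differentiable at $x\in C'$ and that $f(y)-f(x)\le\varepsilon$, where $\varepsilon\ge0$. Then*

$$S(x,C)\le2S(x,C')+\varepsilon/r.$$

*Proof.* Let $v\in C$, $t=\|v-x\|$ and $v'=(rv+ty)/(r+t)$. Since $\|v-y\|\le r+t$, we have $v'\in C'$. Also $\|v'-x\|\le2rt/(r+t)$. Hence

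$$r\nabla f(x)^T(x-v)+t\nabla f(x)^T(x-y)=(r+t)\nabla f(x)^T(x-v')\le2rt\,S(x,C').$$

By convexity, $\nabla f(x)^T(x-y)\ge f(x)-f(y)\ge-\varepsilon$. Dividing by $r$ finishes the proof. □

**Theorem 4.3.** *Suppose that $\nabla f$ is $L$-Lipschitz on $\Omega$ and that (1.2) has a solution in $B(y_0,R)$. Then Algorithm 4.1 uses fewer than $T=2^{J+1}$ directions, and for every $\alpha>0$,*

$$\|F_\alpha(y_J)\|\le\frac{40960\,LR}{T^2}+\frac{16(L+2/\alpha)R}{T^4}.\tag{4.1}$$

*Proof.* The number of evaluations is $\sum_{j=0}^{J-1}2^{J-j}<T$. By (3.8),

$$f(y_{j+1})-\min_{\Omega_j}f\le\varepsilon_j:=320Lr_j^2\,4^{j-J},\qquad0\le j<J.$$

For $j=0$ this uses the assumption that $B(y_0,R)$ contains a solution.

Put $\Omega_J=\Omega_{J-1}\cap B(y_J,r_J)$, and let $\bar x$ minimize $f$ over $\Omega_J$. Then $S(\bar x,\Omega_J)=0$, and $\bar x$ belongs to every $\Omega_j$. Lemma 4.2 gives

$$S(\bar x,\Omega_j)\le2S(\bar x,\Omega_{j+1})+\frac{\varepsilon_j}{r_{j+1}},\qquad\frac{\varepsilon_j}{r_{j+1}}=5120LR\,4^{-J-j}.$$

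Therefore

$$S(\bar x,\Omega)\le5120LR\,4^{-J}\sum_{j=0}^{J-1}2^{-j}\le10240LR\,4^{-J}.$$

Let $v=P_\Omega[\bar x-\alpha\nabla f(\bar x)]$. By (2.1), $\|\bar x-v\|^2\le\alpha\nabla f(\bar x)^T(\bar x-v)$, and so $\|F_\alpha(\bar x)\|\le S(\bar x,\Omega)$. Finally, $F_\alpha$ is $(L+2/\alpha)$-Lipschitz on $\Omega$ and $\|y_J-\bar x\|\le16^{-J}R$. These facts give (4.1). □

**Remark 4.4.** For $\Omega=\mathbb R^n$ we have $F_\alpha=\nabla f$, and letting $\alpha\to\infty$ gives $\|\nabla f(y_J)\|=O(LR/T^2)$. In high dimension this is the optimal order for deterministic first-order methods, already on quadratics [21].

## 5. Convergence under a Growth Condition

Restarting improves accelerated methods when $f$ grows away from its minimizer [22, 23]. Unknown constants are usually handled by monitoring function values or gradient norms [20, 23]. We monitor the distance travelled.

**Algorithm 5.1.**

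**Input.** A compact convex set $Q$, a positive number $D\ge\operatorname{diam}Q$, and $y\in Q$. Set $r=4D$, $T=1$ and $j=0$.

**Step 0.** Compute $x=\mathcal A(Q\cap B(y,r),y,r,T)$.

**Step 1.** If $\|x-y\|>r/2$, reject $x$, replace $(r,T)$ by $(4r,2T)$, and go to Step 0.

**Step 2.** Otherwise, accept $x$ and record $\hat x_j=x$. Replace $(y,r,j)$ by $(x,r/2,j+1)$, and go to Step 0.

We call $j$ the stage and denote by $T_j$ the last value of $T$ in that stage. A rejection requires $r<2D$. Thus $r\le8D$ at all times, and each stage ends. Stage $j$ uses fewer than $2T_j$ evaluations. A rejection preserves $r/T^2$ and an acceptance halves it, so throughout stage $j$,

$$r/T^2=4D\,2^{-j},\qquad T\le2^{(j+1)/2}.\tag{5.1}$$

Suppose that $\nabla f$ is $L$-Lipschitz on $Q$, with $L>0$. Let $x^*$ minimize $f$ over $Q$, and write $\Delta(x)=f(x)-f(x^*)$. In stage $j$, the right side of (3.8) equals $\sigma_jr$, where $\sigma_j=1280LD\,2^{-j}$.

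We consider the growth condition

$$\Delta(x)\ge\gamma\|x-x^*\|^q,\qquad\forall x\in Q,\tag{5.2}$$

with $\gamma>0$ and $q\ge2$. It implies that the minimizer is unique. Under (5.2), put $\eta_j=(16\sigma_j/\gamma)^{1/(q-1)}$, so that $\eta_j/2\le\eta_{j+1}\le\eta_j$.

**Lemma 5.2.** *Let $\nabla f$ be $L$-Lipschitz on $Q$. Then $\Delta(\hat x_j)\le8D\sigma_j$. If (5.2) also holds, then throughout stage $j$,*

$$r\le\max\{4D\,2^{-j},16\eta_j\},\tag{5.3}$$

*and*

$$T_j\le1+287\sqrt{L/\gamma}\;\eta_j^{1-q/2},\qquad\Delta(\hat x_j)\le\max\{5120LD^24^{-j},\gamma\eta_j^q\}.\tag{5.4}$$

*Proof.* We first show that if the point $x$ of Step 0 is accepted, or if $x^*\in B(y,r)$, then

$$\Delta(x)\le\sigma_j\max\{r,2\|x-x^*\|\}.\tag{5.5}$$

If $x^*\in B(y,r)$, this follows from (3.8). If $x\ne x^*$ is accepted, put $t=\min\{1,r/(2\|x-x^*\|)\}$. The point $x+t(x^*-x)$ lies in $Q\cap B(y,r)$ and has value at most $f(x)-t\Delta(x)$. Hence $t\Delta(x)\le\sigma_jr$, which is (5.5). Since $r\le8D$, the first assertion follows.

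Now assume (5.2). If (5.5) holds and $\|x-x^*\|>r/8$, then $\gamma\|x-x^*\|^{q-1}\le8\sigma_j=16\sigma_{j+1}$. Thus (5.5) implies

$$\|x-x^*\|\le\max\{r/8,\eta_{j+1}\}.\tag{5.6}$$

It follows that the current center always satisfies

$$\|y-x^*\|\le\max\{r/4,\eta_j\}.\tag{5.7}$$

Indeed, this is true initially, a rejection only increases $r$, and an acceptance preserves it by (5.6).

If $r\ge4\eta_j$, then (5.7) gives $\|y-x^*\|\le r/4$. So (5.6) applies, $\|x-x^*\|\le r/4$, and $x$ is accepted. Hence the radius after any rejection is less than $16\eta_j$. An acceptance halves $r$ and reduces the right side of (5.3) by at most one half. This proves (5.3) by induction.

By (5.1), (5.3) and $16\sigma_j=\gamma\eta_j^{q-1}$,

$$T^2=320Lr/\sigma_j\le\max\{1,81920(L/\gamma)\eta_j^{2-q}\}.$$

This gives the first inequality in (5.4). By (5.5) and (5.6), $\Delta(\hat x_j)\le\sigma_j\max\{r,2\eta_j\}$. Together with (5.3), this gives the second. □

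**Theorem 5.3.** *Let $\nabla f$ be $L$-Lipschitz on $Q$, and let $0<\varepsilon\le LD^2$. Let $M(\varepsilon)$ be the number of directions used by Algorithm 5.1 until it first accepts a point with $\Delta\le\varepsilon$. Then the following hold, where $C$ is absolute and $C_q$ depends only on $q$.*

(i) *Without any growth condition, $M(\varepsilon)\le C\sqrt{LD^2/\varepsilon}$.*

(ii) *If (5.2) holds with $q=2$, then*
$$M(\varepsilon)\le C\big(1+\sqrt{L/\gamma}\big)\log\big(2+\gamma D^2/\varepsilon\big).$$

(iii) *If (5.2) holds with $q>2$, then*
$$M(\varepsilon)\le C_q\big(L^{1/2}\gamma^{-1/q}\varepsilon^{1/q-1/2}+\log(2LD^2/\varepsilon)\big).$$

*Proof.* By (5.1), stages $0,\dots,j$ use at most $10\cdot2^{j/2}$ evaluations. Lemma 5.2 gives $\Delta(\hat x_j)\le10240LD^22^{-j}$. This proves (i).

For (ii) and (iii), put $K=L^{1/2}\gamma^{-1/q}\varepsilon^{1/q-1/2}$. Let $J$ be the first stage at which the bound on $\Delta(\hat x_j)$ in (5.4) is at most $\varepsilon$. Then $J\ge1$ and $M(\varepsilon)\le2\sum_{j\le J}T_j$. The inequality $\gamma\eta_j^q\le\varepsilon$ is equivalent to $2^j\ge20480K\sqrt{LD^2/\varepsilon}$. Therefore

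$$2^J\le C(1+K)\sqrt{LD^2/\varepsilon}.\tag{5.8}$$

Let $q=2$, so that $K=\sqrt{L/\gamma}$, and put $\bar T=1+287K$. Then $T_j\le\min\{2^{(j+1)/2},\bar T\}$. The terms with $2^{(j+1)/2}\le\bar T$ sum to at most $4\bar T$. The number of remaining terms is at most $\max\{0,J+2-2\log_2\bar T\}$. By (5.8), $2^J/\bar T^2\le C\sqrt{\gamma D^2/\varepsilon}$, and (ii) follows.

Let $q>2$. If $\gamma\eta_{J-1}^q>\varepsilon$, summing the geometric terms in (5.4) gives $\sum_{j\le J}T_j\le J+1+C_qK$. Otherwise, the minimality of $J$ gives

$$5120LD^24^{-(J-1)}>\varepsilon\ge\gamma\eta_{J-1}^q.$$

Dividing by $\sigma_{J-1}$ shows that $8D\,2^{-J}>16\eta_{J-1}\ge16\eta_J$. By (5.3) and (5.1), $T_J^2\le2$. Since $T$ is a nondecreasing integer, $T_j=1$ for all $j\le J$. In both cases, (iii) follows from (5.8) and $\log(1+K)\le K$. □

**Remark 5.4.** Apart from the additive logarithm in (iii), these are the orders of the optimally restarted methods that know $L$, $\gamma$ and $q$ and use full gradients [22, 23].

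## 6. Signal Reconstruction

Assume that $b\ne0$. For $z=(x^+,x^-)\in\mathbb R^{2n}_+$, let

$$f(z)=\tfrac12\|A(x^+-x^-)-b\|^2+\mu\mathbf 1^Tz.$$

Its gradient is Lipschitz with $L=2\|A\|^2$. Its minimum $f^*$ on $\mathbb R^{2n}_+$ is the optimal value of (1.1), and the objective of (1.1) at $x^+-x^-$ is at most $f(z)$. Comparison with $z=0$ shows that all minimizers lie in the simplex

$$Q=\{z\ge0:\mathbf 1^Tz\le R\},\qquad R=\|b\|^2/(2\mu),$$

whose diameter is $D=\sqrt2R$.

**Corollary 6.1.** *For every $A$, every $b\neq0$ and every $\mu>0$, the following hold.*

(i) *After $k$ directions, Algorithm 2.1 on $Q$ gives a point $z$ with*
$$f(z)-f^*\le320\|A\|^2R^2/(k+3)^2.$$

(ii) *With fewer than $T=2^{J+1}$ directions, Algorithm 4.1 on $\mathbb R^{2n}_+$, started at $0$, gives a point $z\ge0$ with*
$$\|\min\{z,\nabla f(z)\}\|\le C(1+\|A\|^2)R/T^2,$$
*where the minimum is componentwise and $C$ is absolute.*

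(iii) *If (1.1) has a unique solution, then (5.2) holds on $Q$ with $q=2$ and some $\gamma>0$, and Algorithm 5.1 satisfies Theorem 5.3(ii).*

*Proof.* Part (i) is (3.7). Part (ii) is (4.1), because $F_1(z)=\min\{z,\nabla f(z)\}$ on the orthant.

For (iii), every minimizer satisfies $\min\{x^+,x^-\}=0$, since $\mu>0$. Hence $f$ has a unique minimizer. On a polytope, the sum of a linear function and a smooth strongly convex function of a linear image exceeds its minimum by at least a positive multiple of the squared distance to the set of minimizers [24]. This gives (5.2). □

The residual in (ii) is the one used in [2, 3]. Our bound requires neither monotonicity of this residual nor a normalization of $A$.

## 7. Conclusion

Given a bound on the size of the domain, gradient directions alone suffice for the optimal worst-case rates of Hölder smooth convex minimization. For Lipschitz gradients they also give accelerated decay of the residual, and adaptation to unknown growth around a unique minimizer.

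The theorems concern convex minimization and count evaluations of directions. An iteration may need several projections to satisfy (2.4), and Algorithms 4.1 and 5.1 work on intersections of the feasible set with balls. The constants have not been optimized, and no claim is made about running time.
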